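# Lower bounds for the simplex method with Dantzig's rule on the linear fractional assignment problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the simplex method for the linear fractional assignment problem (LFAP), with strongly feasible bases and with Dantzig's rule applied at every pivot. For graphs with $n+n$ vertices and $m$ edges, $4n\le m\le n^2$, we construct instances and starting bases on which it makes $\Omega(nm^2)$ pivots, however ties are broken. On dense graphs this is $\Omega(n^5)$, more than the linear assignment problem can require. A second family has polynomially bounded data and needs $\Omega(n^3)$ pivots. For such data, the pivot bound of Kabadi and Punnen is therefore tight up to a factor $O(\log^2 n)$. We also show that $O(n^2m^2\log^2 n)$ pivots always suffice.

*Keywords:* Assignment problem; Linear fractional programming; Dantzig's rule; Stalling; Lower bounds

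## 1. Introduction

Dantzig's pivot rule is exponential for general linear programs but polynomial for several network problems. Hung [8] gave a polynomial primal simplex method for the linear assignment problem (LAP). Orlin [12] showed that Dantzig's rule with strongly feasible bases [2,4] solves an LAP with $n$ rows and $m$ edges in $O(n^2m\log n)$ pivots. For integer costs bounded by $C_{\max}$, the number is also $O(n^2\log(nC_{\max}))$; see [1,12]. For shortest paths, Hansen, Kaplan and Zwick [7] proved an upper bound of $O(nm\log n)$ and a lower bound of $\Omega(n^2)$.

In the *linear fractional assignment problem* we are given a connected bipartite graph with $n$ rows, $n$ columns and $m$ edges. Each edge has an integer cost $c_{ij}$ and an integer weight $d_{ij}$. Write $CX$ and $DX$ for the cost and weight of a perfect matching $X$, and assume that $DX>0$ for every $X$. The problem is

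$$\text{LFAP:}\qquad \text{Minimize } \frac{CX}{DX}\ \text{ over all perfect matchings } X.$$

Let $C_{\max},D_{\max}\ge1$ bound the absolute values of the data, and put $L=\log(nC_{\max}D_{\max})$.

Kabadi and Punnen [9] stated bounds of $O(n^3L^2)$ and $O(n^3m^5\log^4n)$ on the number of simplex pivots for LFAP. Their method always enters an edge of most negative reduced cost, and it chooses the leaving edge by strong feasibility. Throughout this paper, *the simplex method* means this method. The analysis of Newton-type methods for such ratios has since been sharpened [5]. For the simplex method, we know of no published lower bound beyond those inherited from linear objectives.

We show that the method can make $\Omega(n^3)$ pivots with polynomially bounded data (Theorem 4), and $\Omega(nm^2)$ pivots with data of polynomial bit length (Theorem 8). The starting basis is part of each example. On dense graphs, both numbers exceed the corresponding upper bounds for LAP by a factor $\Omega(n/\log n)$. The reason is that each change of the ratio alters the reduced costs, and this can restart a long *stall*, that is, a sequence of consecutive degenerate pivots.

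The second family has $\Omega(m)$ stalls, each of length $\Omega(nm)$. A single such stall raises the shortest path lower bound of [7] to $\Omega(nm)$. It also shows that the $O(n^2)$ bound on stalls used in [9] does not hold for Dantzig's rule. In Section 5 we prove that both pivot bounds of [9] are nevertheless true, and we reduce the second to $O(n^2m^2\log^2n)$. Our lower bounds do not cover methods that use a different entering rule to limit stalling, such as those in [4,11].

Two ingredients of the constructions have precedents. Describing a parametric network by its envelope of lines is standard in the study of parametric shortest paths [3]. Fearnley and Savani [6] used a clock and graded reduced costs to steer Dantzig's rule on Markov decision processes.

## 2. The simplex method and parametric networks

A basis is a spanning tree, rooted at a fixed row. It is *strongly feasible* if every row has exactly one child. The edges from rows to their children then form a perfect matching $X$. Put $\lambda=CX/DX$. The *gain* of an edge is the negative of its reduced cost for the cost matrix $C-\lambda D$.

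While some gain is positive, an edge $(i,j)$ of largest gain enters. If column $j$ is not a descendant of row $i$, the edge from $i$ to its parent leaves and the pivot is degenerate. Otherwise the edge from $i$ to its child leaves, and $\lambda$ decreases. The method is finite [2,4].

**Lemma 1** ([8,9]). *If a non-degenerate pivot leads from $X$ to $X'$ and $\lambda=CX/DX$, then $(\lambda D-C)X'\ge\frac1n(\lambda D-C)Y$ for every perfect matching $Y$.*

**Proof.** The left side is the largest gain, and $(\lambda D-C)Y$ is the sum of the gains of the $n$ edges of $Y$. ■

Our examples have two parts. A *clock of length $N$* is an instance of LFAP with a starting basis from which the objective takes exactly the values $0,-1,\dots,-N$, however ties are broken. We call $\mu=-\lambda$ the *time*.

A *network* is a simple acyclic digraph with one sink, in which each arc $a$ has length $c_a+\mu d_a$. A *policy* chooses one outgoing arc at each node other than the sink. The *label* $y(v)$ is the length of the policy path from $v$ to the sink. The *gain* of an arc $(v,v')$ is $y(v)-y(v')$ minus its length. A *run* at time $\mu$ repeatedly puts an arc of largest gain into the policy, until no gain is positive and the policy is optimal. Labels never increase during a run.

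If no arc leaves a subnetwork, then the pivots made inside it form a run on that subnetwork. We use this fact repeatedly.

**Lemma 2.** *A clock of length $N$ and a network with integer coefficients can be combined into an instance of LFAP with the following property. For each $\mu=1,\dots,N$, the simplex method has a stall that performs a complete run at time $\mu$, starting from a policy optimal at time $\mu-1$. Each non-sink node adds one row, one column and one edge to the clock, and each arc adds one edge.*

**Proof.** Multiply the network data by an integer $Q$ larger than every gain that can occur in the clock. Identify the sink with a column of the clock. For every other node $v$, add a row $v$ and a column $v$, joined by an edge of cost and weight zero. For each arc $a=(v,v')$, join row $v$ to column $v'$ by an edge with data $c_a,d_a$.

New columns are adjacent only to new rows. By acyclicity, every perfect matching therefore matches row $v$ to column $v$, and its ratio is that of its restriction to the clock.

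The starting basis of the clock, the edges $(v,v)$ and any policy together form a strongly feasible basis. For such a basis, clock edges have their gains in the clock, and the edge of an arc has the gain of that arc. A pivot on a clock edge leaves the policy unchanged. A pivot on an arc is degenerate, again by acyclicity, and puts the arc into the policy.

At integer times, every positive gain in the network is at least $Q$. Hence the network is optimized completely before any further pivot in the clock, and before termination. ■

These instances can be *padded* with any of the missing edges. If $M$ bounds the absolute values of the data, give each added edge cost and weight $2nM$. All perfect matchings still have positive weight. At time $\mu\ge0$, an added edge has reduced cost at least $(1+\mu)(2nM-(2n-1)M)>0$, so it never enters.

**Lemma 3.** *For every $q\ge2$ there are the following clocks with $2q+1$ rows:*

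*(i) one of length $q$, with $O(q)$ edges and with all data and gains in $\{0,\pm1\}$;*

*(ii) one of length $q^2-1$, with $O(q^2)$ edges and with entries of $O(q^2\log q)$ bits.*

**Proof.** (i) Join the root to a column $e$ by an edge of weight 1. Take $q$ disjoint 4-cycles. In each, join one row to $e$, and give cost $-1$ to one cycle edge at that row. All other data are zero. The starting basis omits exactly the edges of cost $-1$. We always have $DX=1$, and each non-degenerate pivot flips one 4-cycle.

(ii) Take rows $\rho,a_i,b_j$ and columns $e,a_i',b_j'$ for $1\le i,j\le q$, with root $\rho$. The edges are

$$(\rho,a_i'),\quad(a_i,a_i'),\quad(a_i,b_j'),\quad(b_j,b_j'),\quad(b_j,e).$$

Each perfect matching contains exactly one edge $(a_i,b'_j)$ and is determined by it. Call this matching $X_t$, where $t=(i-1)q+j-1$. Give that edge weight $d_t=(4q+3)^{q^2-t}$ and cost $-td_t$, and let all other data be zero. The starting basis consists of $X_0$, the edges $(a_1,a_1')$ and $(b_1,b_1')$, and the edges $(a_i,b_1')$ and $(b_i,e)$ for $i>1$. It is strongly feasible.

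At $X_t$ we have $\lambda=-t$ and $(\lambda D-C)X_{t'}=(t'-t)d_{t'}$. For $t'\ge t+2$, this is at most $2d_{t+1}/(4q+3)<d_{t+1}/(2q+1)$. By Lemma 1, the next matching is $X_{t+1}$. ■

## 3. A lower bound for polynomially bounded data

We use the clock of Lemma 3(i). A *switch* with parameters $(\alpha_2,\alpha_1,\alpha_0)$, where $|\alpha_1|<\alpha_2$, has an entry, an exit and middle nodes $t=0,\dots,q$. The arcs from the middle nodes to the exit have length zero. The arc from the entry to node $t$ has length

$$\alpha_2(\mu-t)^2+\alpha_1(\mu-t)+\alpha_0-\alpha_2\mu^2, \tag{1}$$

which is affine in $\mu$. In our network, all paths from a given node to the sink have the same sum of coefficients $\alpha_2$. We may therefore drop the last term of (1) without changing any gain. The unique best arc at time $\mu$ is then $t=\mu$, of length $\alpha_0$. The previously best arc is longer by $\alpha_2+\alpha_1$.

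Put $M=8q$, $Z=10M^2$, $A=4MZ$, and $z_p=Z-p$ for $1\le p\le M$. Divide the indices $p$ into two sides, the first consisting of those congruent to $0,1,2$ or $7$ modulo 8. Let $Y_p$ be the sum of $z_{p'}$ over all $p'\ge p$ on the side of $p$. Then $p<Y_p\le A/8$. The network has the following parts.

- Nodes $u_1,\dots,u_M$. Node $u_p$ is joined to the sink by a switch with parameters $(A,-p,Y_p)$. These switches share their middle nodes.
- A node $g$, joined to the sink by two switches in series, each with parameters $(A/2,A/4,0)$.
- Nodes $v_1,\dots,v_M$. Node $v_p$ has zero-length arcs to $u_p$ and to its *successor*. The successor is the next node $v_{p'}$ on the same side, or $g$ if there is none.
- At least $q$ *leaves*, each with zero-length arcs to $v_1$ and $v_3$.

In a policy optimal at time $\mu-1$, every $v_p$ uses its successor. At time $\mu$ we therefore start with $y(v_p)=3A/2$ and $y(u_p)=A-p+Y_p>A$. The best gain at $u_p$ is $A-p$, the best gain in each switch below $g$ is $3A/4$, and the gains at the nodes $v_p$ are less than $A/2$.

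Consider the pivots outside the leaves. Node $u_1$ pivots first. The arc $(v_1,u_1)$ then has gain $3A/2-Y_1>A$ and enters next. In the same way $u_2,v_2,\dots,u_M,v_M$ pivot in turn, followed by the two switches below $g$.

Now $y(v_p)=Y_p$, and the arc from $v_p$ to its successor has gain $z_p$. These arcs enter in the order $p=1,\dots,M$. After the $p$th of them, $y(v_1)$ and $y(v_3)$ are the sums of $z_{p'}$, $p'>p$, over the first and second side respectively. Thus

$$y(v_3)-y(v_1)\ge 2Z-M^2>Z\quad\text{if } p\equiv2 \pmod 8,$$

$$y(v_1)-y(v_3)\ge 2Z-M^2>Z\quad\text{if } p\equiv6 \pmod 8.$$

The next of these pivots has gain less than $Z$. Before it is made, every leaf must use $v_1$ in the first case and $v_3$ in the second. Each leaf therefore pivots at least $q$ times in each of the $q$ runs.

The network has $O(q)$ nodes and coefficients of size $O(q^5)$, and Lemma 2 applies with $Q=2$. Choose $q=\Theta(n)$, add leaves until there are $n$ rows, and pad the graph. This proves our first bound.

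**Theorem 4.** *For all sufficiently large $n$ there are an instance of LFAP on $K_{n,n}$ with $C_{\max},D_{\max}=O(n^6)$, and a strongly feasible starting basis, from which the simplex method makes $\Omega(n^3)$ pivots, however ties are broken.*

## 4. A lower bound for unrestricted data

Let $q=2^\Lambda$, and use the clock of Lemma 3(ii). We build a network with $O(q)$ nodes and $O(q^2)$ arcs in which two labels overtake each other $q^2$ times in each run. Leaves attached to these two nodes will then give the bound.

The network has levels $0,\dots,\Lambda$. Let $\mathcal N_\ell$ consist of levels $0,\dots,\ell$; no arc will leave it. Level $\ell$ performs $4^\ell$ *rounds*, at smaller and smaller scales. Each round makes the next level choose certain arcs although much shorter ones exist. Correcting these choices gives four rounds of the next level. The arcs reserved for the $4^\ell$ rounds are stored in $2^\ell\times2^\ell$ grids, which keeps the number of nodes small.

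*Scales.* A *letter* is an element of $\{0,1\}^2$. List the words of at most $\Lambda$ letters in dictionary order, so that each word precedes its extensions. Put $\theta_u=\delta^r$, where $r$ is the number of words before $u$.

For now $\delta$ is a positive infinitesimal. Lengths are polynomials in $\delta$, and the sign of a polynomial is that of its lowest-order term. A quantity is *$u$-negligible* if it is $o(\theta_{u'})$ for $u'=u$ and for every extension $u'$ of $u$.

*Groups and signals.* The following symbols are called *groups*, and are ordered as listed. First come $R$ and $S$. Then, for $k=21,20,\dots,0$, come the *groups of chain $k$*. These are

$$(k,s,o),\ (k,s,a),\ (k,s,b)\qquad\text{for } s=\min(k,20),\dots,1,$$

followed by $(k,0,o)$. The groups $S$ and $(k,s,b)$ have *type 2*, and all others have *type 1*. For a word $u$ and a group $\gamma$, let $u(\gamma)$ be the string of first bits of the letters of $u$ if $\gamma$ has type 1, and the string of second bits otherwise.

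Each group $\gamma$ has three *signals* $\gamma^0,\gamma^1,\gamma^*$. Let $J$ be the total number of these. There is also a *base signal* $\beta$. For a letter $x$, the *lead signal* of $\gamma$ is $\gamma^{x(\gamma)}$. We order the $J$ non-base signals in two ways.

- The *first order* follows the order of the groups, with $\gamma^0,\gamma^1,\gamma^*$ inside each group.
- The *second order* depends on $x$. Follow the order of the groups, with the lead signal first and $\gamma^*$ last inside each group. Then move the lead signals of $R$ and $S$ to just before the signals of chain 20. Move the other four signals of $R$ and $S$, keeping their order, to just before those of chain 19.

The *schedule* of $x$ is a list of $P=5J+5$ signals. It consists of three passes through the first order, five copies of $\beta$, and two passes through the second order. Position $p$ has size

$$w_p=\omega_p-\frac{p}{100P},$$

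where $\omega_p=5$ in the first three passes, $\omega_p=2$ at the copies of $\beta$, and $\omega_p=1$ in the last two passes. The sizes are strictly decreasing.

Let $V_x(\sigma,p)$ be the sum of $w_{p'}$ over the positions $p'\ge p$ that hold the signal $\sigma$. Each value lies at most $0.05$ below the corresponding entry of this table.

| Point of the schedule | Non-base signals | $\beta$ |
|---|---|---|
| Start | 17 | 10 |
| After passes 1, 2, 3 | 12, 7, 2 | 10 |
| After four copies of $\beta$ | 2 | 2 |
| After five copies of $\beta$ | 2 | 0 |
| End | 0 | 0 |

Between passes 3 and 4, the values of the non-base signals decrease strictly along the second order. Also, $\gamma^0$ and $\gamma^1$ precede $\gamma^*$ in every pass.

*Rounds.* Level $\ell$ has distinguished nodes called *ports*. These are a *base port* and a port $(\gamma,i)$ for each group $\gamma$ and each $i\in\{0,1\}^\ell$.

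Let $u$ be a word of length $\ell$, and let $x$ be its last letter, with $x=(0,0)$ if $u$ is empty. A *round $u$* is a block of consecutive pivots of a run on $\mathcal N_\ell$, divided into $P$ nonempty phases, with the following properties. The first two are stated in units of $\theta_u$, up to $o(1)$ terms.

**(R1)** Every pivot of phase $p$ has gain $w_p$.

**(R2)** Each port *follows* one signal $\sigma$. This means that its label is $V_x(\sigma,p)$ at the start of phase $p$, is $V_x(\sigma,p+1)$ at the end, and is one of these two values in between. The base port follows $\beta$. Port $(\gamma,i)$ follows a signal of $\gamma$, and this is the lead signal exactly when $i=u(\gamma)$.

**(R3)** After the last pivot, the labels of the ports of level $\ell$ and all positive gains in $\mathcal N_\ell$ are $u$-negligible.

*Level 0.* A *timer* of size $w$ has an entry, an exit, and nodes $a_i,b_j$ for $1\le i,j\le q$. Zero-length arcs join the entry to each $a_i$, and each $b_j$ to the exit. The arc $(a_i,b_j)$ has length $w(t^2-2t\mu)$, where $t=(i-1)q+j-1$.

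For each signal $\sigma$, put six timers in series, ending at the sink. Five of them have the sizes of the positions of $\sigma$ in the schedule of $(0,0)$. The sixth brings the total to 30. The base port is the first node of the series for $\beta$. The single port of group $\gamma$ is the first node of the series for $\gamma^0$.

No other lengths in the network will depend on $\mu$. Since all series have the same total size, we may replace each timer length by $w(t-\mu)^2$ without changing any gain. We do so from now on. All lengths and labels are then nonnegative.

**Lemma 5.** *Let $1\le\mu\le q^2-1$. Every run on $\mathcal N_0$ at time $\mu$ that starts from a policy optimal at time $\mu-1$ contains a round for the empty word.*

**Proof.** In an optimal policy, each $a_i$ uses the index $t$ in its block that is closest to the time, and the entry uses the block containing the time. When the time advances by one, each timer has exactly one arc of positive gain. This arc leaves some $a_i$ if $\mu-1$ and $\mu$ are in the same block, and it leaves the entry otherwise. Its gain is $w$. The pivot reduces the length of the path through the timer from $w$ to zero and makes the timer optimal.

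The timers thus pivot once each, in decreasing order of size. The sixth timers have size at least 13 and go first. The remaining pivots form the round, with one pivot per phase. ■

*Level $\ell+1$.* We call the nodes, arcs and pivots of $\mathcal N_\ell$ *old*, and those of level $\ell+1$ *new*.

Fix a signal $\sigma$ and a word $u$ of length $\ell$. Consider the 20 numbers $w_p\theta_{ux}$, where $x$ ranges over the four letters and $p$ over the positions of $\sigma$ in the schedule of $x$. Call them the *steps* of $\sigma$ for $u$, and write them as

$$z_1(\sigma,u)<\dots<z_{20}(\sigma,u).$$

The new level has one *tower* for each signal $\sigma$, including $\beta$. A tower contains *chains* $k=0,\dots,21$. Chain $k$ has a node $o_0$ with an arc to the old base port. For $s=1,\dots,\min(k,20)$, it also has nodes $o_s$, $a_{s,i}$, $b_{s,j}$ with $i,j\in\{0,1\}^\ell$, and all arcs

$$o_s\to a_{s,i}\to b_{s,j}\to o_{s-1}.$$

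The *grid arc* $(a_{s,i},b_{s,j})$ has length $z_s(\sigma,u)$, where $u$ is the word with first bits $i$ and second bits $j$. All other new arcs, including those below, have length zero. The top node $o_{\min(k,20)}$ of chain $k$ is denoted by $\tau_k(\sigma)$, or simply $\tau_k$.

A *thread of depth $s$* in tower $\sigma$, from a node $v$ to an old port $\pi$, is a path

$$v\to r_{s-1}\to\dots\to r_0\to\pi.$$

Its inner nodes are called *relays*. They belong to this thread only and count as nodes of tower $\sigma$. Each relay $r_h$ has one further arc, to $\tau_h(\sigma)$. A thread of depth zero is a single arc.

In chain $k$, give $o_s$, $a_{s,i}$ and $b_{s,j}$ threads of depth $s$ in their own tower. These end at the old ports $((k,s,o),0\cdots0)$, $((k,s,a),i)$ and $((k,s,b),j)$ respectively. This includes $o_0$.

The new base port is $\tau_{20}(\beta)$. For $i\in\{0,1\}^\ell$ and a bit $\varepsilon$, the new port $(\gamma,i\varepsilon)$ is an additional node outside the towers. It has an arc to $\tau_{21}(\gamma^\varepsilon)$ and a thread of depth 21 in tower $\gamma^*$. This thread ends at the old port $(R,i)$ if $\gamma$ has type 1, and at $(S,i)$ otherwise.

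This completes the construction. The *group of a thread* is the group of the old port at its end. New arcs outside the threads are *cross arcs*. The following facts are immediate from the definitions.

- Every new node lies on exactly one thread.
- Every cross arc leads to the old base port or to a thread of a strictly later group. In particular, the network is acyclic.
- Every new node has a zero-length arc to another new node or to the old base port.
- The level has $O(2^\ell)$ nodes and $O(4^\ell)$ arcs, since the numbers of signals, chains and groups are absolute constants.

For the next two lemmas, fix a run on $\mathcal N_{\ell+1}$ whose old pivots contain a round $u$. Nothing is assumed about the policy of the new level before that round. Write $\approx$ for equality up to a $u$-negligible term. Put $Z_h(\sigma)=\sum_{s\le h}z_s(\sigma,u)$, and let $i_u$ and $j_u$ be the strings of first and second bits of $u$.

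The grid arcs of words before $u$ are infinitely long compared with $\theta_u$, and we call them *spent*. Those of $u$ are *current* and have length $o(\theta_u)$. Every other new arc has length $\approx0$.

Assign *heights* as follows. The nodes $o_s$ and $a_{s,i_u}$ have height $s$. The other nodes $a_{s,i}$, and all $b_{s,j}$, have height $s-1$. A relay $r_h$ has height $h$, and old ports have height 0. An arc leaving a tower node lowers the height by at most one.

**Lemma 6.** *Immediately after the last pivot of round $u$, every node of height $h$ in tower $\sigma$ has label $\approx Z_h(\sigma)$. The new port $(\gamma,i\varepsilon)$ uses its arc to $\tau_{21}(\gamma^\varepsilon)$ if $i=u(\gamma)$, and uses its thread arc otherwise.*

**Proof.** Numerical values are in units of $\theta_u$. Call a new node *grounded* if its policy path enters $\mathcal N_\ell$ at the base port and contains no spent arc. The old base port also counts as grounded. A grounded node has the label of the old base port, up to $o(1)$.

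We use Dantzig's rule in two ways. A new pivot requires a gain at least that of the next old pivot. An old pivot is made only when no new arc has a larger gain.

*Step 1: just before the round, all new nodes are grounded.* At this moment all gains are less than 5. Use induction in reverse topological order. A new node has a zero-length arc to a grounded node, so its label is less than 16. Its policy arc is therefore not spent. Nor does this arc lead to an old non-base port, since those have labels above 16.9. Hence the node is grounded.

Labels never increase, so no spent arc has positive gain from now on.

*Step 2: before the first pivot of the base phases, all new nodes use their thread arcs.* Call an old non-base port *low* once it has made its drop in the third pass. Ports become low in the order of their groups. We claim that the following holds just before each old pivot, up to and including the first pivot of the base phases: the nodes on threads of low ports use their thread arcs, and all other new nodes are grounded.

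This holds initially by Step 1. Suppose that it holds before an old pivot of the first three passes. After that pivot, let $W$ be the set of new nodes on threads whose ports are not low. Cross arcs from $W$, and from threads whose ports have just become low, lead to $W$ or to the old base port.

Arcs leaving $W$ have gain less than 3.1. If $W$ is nonempty, the next old pivot has gain above 4.9. So the nodes of $W$ do not pivot, and they stay grounded. Nodes whose paths follow their threads to low ports have gains below 0.1, and do not pivot either.

The only possible new pivots are thus on arcs of the threads whose ports have just become low. If such a thread has a node that uses a cross arc, then the thread arc of the last such node has gain above 7.9. All these threads are therefore in the policy before the next old pivot. This proves the claim.

*Step 3: the order of reconnection.* Until the old base port makes its last drop, all new gains are below 0.1 and there is no new pivot. After that drop, grounded nodes have label $o(1)$.

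All old pivots of the round have gain above 0.9. Hence, for the rest of the round, a new pivot can only join an ungrounded node to a grounded node by an arc that is not spent. Call such an arc *available*. The pivot grounds its tail and the ungrounded nodes before it on its thread, and we say that it *serves* this thread. Grounded nodes do not pivot again during the round. Ungrounded nodes continue to follow their threads to the old ports.

Before the fourth pass starts, the gain of an available arc is, up to $o(1)$, the value of the signal followed by the port of its thread. This value exceeds 1.9. Some arc is available as long as some new node is ungrounded, so all new nodes are grounded before the fourth pass starts. Moreover, among the threads with an available arc, the one served always has the earliest signal in the second order.

*Step 4: the resulting policy.* The *spine* of a chain is the sequence

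$$o_0,\ b_{1,j_u},\ a_{1,i_u},\ o_1,\ b_{2,j_u},\ a_{2,i_u},\ o_2,\ \dots$$

Its first ungrounded node, if there is one, has an available arc. Consequently:

(∗) No thread of a chain $k'<k$ is served until the spines of chain $k$ are grounded in all towers.

In particular, the relays on the threads of a chain have no available arc until its spine is grounded.

The nodes $b_{s,j}$ of a chain therefore first have available arcs when $o_{s-1}$ is grounded. Among them, $b_{s,j_u}$ pivots first, because only its port follows the lead signal. Now $a_{s,i_u}$ has exactly one available arc, the current one. Its signal precedes those of all other $a_{s,i}$ and of all $b_{s,j}$, so it is the next of these nodes to pivot. Likewise $o_s$ pivots to $a_{s,i_u}$ before any other $a_{s,i}$ is grounded. Thus the spine becomes a policy path, and a spine node of height $h$ is at distance $Z_h$ from the old base port.

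Next consider a relay $r_h$. When $\tau_h$ becomes grounded, no $\tau_{h'}$ with $h'<h$ is grounded, by (∗). Hence $r_h$ is still ungrounded, and its arc to $\tau_h$ is available. The signal of its thread precedes the signals of all chains below $h$. So $r_h$ pivots to $\tau_h$ before any such $\tau_{h'}$ is grounded, and its distance is $Z_h$.

Each remaining $b_{s,j}$ has arcs only to $o_{s-1}$ and to a relay $r_{s-1}$, so its distance is $Z_{s-1}$. For each remaining $a_{s,i}$, the arcs that are not spent have length $\approx0$ and lead to nodes at distance $Z_{s-1}$. Together with (R3), this proves the claim about labels.

Finally consider the port $(\gamma,i\varepsilon)$. If $i=u(\gamma)$, its thread has the lead signal of $R$ or $S$, which lies between chains 21 and 20 in the second order. The thread is served after $\tau_{21}(\gamma^\varepsilon)$ is grounded, and before any $\tau_h$ with $h\le20$ is. So the port pivots to $\tau_{21}(\gamma^\varepsilon)$.

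If $i\ne u(\gamma)$, the signal of the thread lies between chains 20 and 19. When the thread is first served, it has exactly two available arcs. One leads from the port to $\tau_{21}(\gamma^\varepsilon)$, and the other from $r_{20}$ to $\tau_{20}(\gamma^*)$. Their tails have equal labels. Since $\gamma^\varepsilon$ precedes $\gamma^*$ in every pass, $Z_{20}(\gamma^*)<Z_{20}(\gamma^\varepsilon)$. The second arc therefore enters, and the port is grounded through its thread arc. ■

**Lemma 7.** *In the run on $\mathcal N_{\ell+1}$, the last pivot of round $u$ is followed immediately by rounds $ux$ for the four letters $x$, in order.*

**Proof.** The $4P$ steps $w_p\theta_{ux}$ are strictly decreasing in the dictionary order of $(x,p)$. Neither they nor their differences are $u$-negligible. We show that the run has one phase for each step, in this order. By (R3), the old gains are too small to interfere.

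The invariant between phases is the following. If tower $\sigma$ has $s$ steps left, then its nodes of height $h$ have label $\approx Z_{\min(h,s)}(\sigma)$. By Lemma 6 this holds initially. The new non-base ports have no incoming arcs in $\mathcal N_{\ell+1}$, so we can treat them afterwards.

Let the largest remaining step be $z=z_s(\sigma,u)$. During its phase, we maintain that the nodes of height at least $s$ in tower $\sigma$ have label $\approx Z_s(\sigma)$ or $\approx Z_{s-1}(\sigma)$, and that all other tower labels are unchanged. Recall that an arc lowers the height by at most one. Up to negligible terms, the gains of arcs leaving tower nodes are then as follows.

- An arc of length $\approx0$ leaving a node of tower $\sigma$ has gain $z$ if it goes from label $Z_s(\sigma)$ to label $Z_{s-1}(\sigma)$.
- Every other arc of length $\approx0$ has gain at most the next smaller step, or at most zero if there is none.
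- Current and spent arcs have gain at most zero.

While some node of tower $\sigma$ has label $\approx Z_s(\sigma)$, its thread contains an arc of the first kind. So every pivot in a tower is of this kind. It lowers the label of its tail by $\approx z$. Any tower node whose path passes through that tail also has label $\approx Z_s(\sigma)$, and is lowered with it. The phase ends when no such label remains. It is nonempty, and it restores the invariant.

Now consider the port $(\gamma,i\varepsilon)$. Its two arcs lead to nodes of height 20 in the towers $\gamma^\varepsilon$ and $\gamma^*$. Let $e_1>\dots>e_{40}$ be the steps of these two towers. They alternate between the towers, starting with $\gamma^\varepsilon$.

If all their phases are complete, the gain at the port is negligible. Otherwise let $e_k\le z$ be the first step whose phase is not complete. Up to a negligible term, the labels of the two neighbours differ by

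$$e_k-e_{k+1}+e_{k+2}-\cdots\qquad\text{or}\qquad e_{k+1}-e_{k+2}+\cdots .$$

Both sums are smaller than $z$ by a non-negligible amount, unless $k=40$ and $z=e_{40}$. So the port keeps its arc, except possibly in the last phase of tower $\gamma^*$. A pivot of the port in that phase has gain $\approx z$ and changes its label from $\approx Z_1(\gamma^*)$ to $\approx0$. Following the tower would give the same change.

We have shown that every pivot in the phase of $w_p\theta_{ux}$ has approximately this gain, which is (R1). The steps of $\sigma$ that remain before that phase sum to $\theta_{ux}(V_x(\sigma,p)+o(1))$. Hence the new base port follows $\beta$. The port $(\gamma,i\varepsilon)$ follows $\gamma^\varepsilon$ if $i=u(\gamma)$, and follows $\gamma^*$ otherwise. It follows the lead signal for $x$ exactly when $i\varepsilon=(ux)(\gamma)$, which is (R2).

After the phases of $x$, every new label is a sum of steps of later letters and a $u$-negligible term. It is therefore $ux$-negligible. A gain is at most the label of the tail of its arc, and the old gains have not changed. This gives (R3). ■

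By Lemmas 5 and 7 and induction, the run at each time $\mu=1,\dots,q^2-1$ contains $4^\Lambda=q^2$ disjoint rounds of level $\Lambda$.

Add leaves to the network. Each leaf has zero-length arcs to the base port and to one other port of level $\Lambda$. Just before the first pivot of a round $u$, every leaf uses the base port, since otherwise it would have a gain above $6.9\theta_u$. Just before the first pivot of the base phases, every leaf uses the other port, since otherwise it would have a gain above $7.9\theta_u$. So every leaf pivots at least $q^2$ times in each run.

It remains to fix the numbers. After multiplication by $100P$, all gains at the relevant times are polynomials in $\delta$ of degree $O(q^2)$, with integer coefficients bounded by a polynomial in $q$. Hence all comparisons are preserved by taking $\delta=1/H$ for a suitable integer $H=q^{O(1)}$. Clearing denominators and applying Lemma 2 gives entries of $O(q^2\log q)$ bits.

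Given $n$ and $m$ with $4n\le m\le n^2$, take the largest $q=2^\Lambda$ for which the clock and $\mathcal N_\Lambda$ together use at most $n/2$ rows and $m/4$ edges. Then $q=\Theta(\sqrt m)$. Use the remaining rows, of which there are at least $n/2$, for leaves. These need at most $3n\le 3m/4$ edges. Finally, pad the graph to $m$ edges. We have proved the main result.

**Theorem 8.** *Let $n$ be sufficiently large and $4n\le m\le n^2$. There are an instance of LFAP with $n$ rows, $m$ edges and integer entries of $O(m\log n)$ bits, and a strongly feasible starting basis, from which the simplex method makes $\Omega(nm^2)$ pivots, however ties are broken. More precisely, it has $\Omega(m)$ separate stalls, each of length $\Omega(nm)$.*

The constants hidden in the size of the construction are large, so the theorem is an asymptotic statement. Freezing the lengths at $\mu=1$, and starting from a policy optimal at time 0, gives a consequence for linear objectives.

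**Corollary 9.** *For $n$ and $m$ as in Theorem 8, Dantzig's rule makes $\Omega(nm)$ pivots, from a suitable starting tree, on an acyclic shortest path problem with at most $n$ nodes and $m$ arcs. With strongly feasible bases, it can make $\Omega(nm)$ consecutive degenerate pivots on an LAP with $n$ rows and $m$ edges.*

## 5. Upper bounds

The proofs in [9] allow $O(n^2)$ pivots for each stall. By Theorem 8 this step needs to be replaced. The next lemma adapts the shortest path bounds of [7,12] to a stall, during which negative cycles may be present.

**Lemma 10.** *Every stall has $O(\min\{n^2L,\ nm\log n\})$ pivots.*

**Proof.** The matching and $\lambda$ are fixed during a stall. Regard an unmatched edge $(i,j)$ as an arc from row $i$ to the row $k$ matched with $j$. Give it length $(c_{ij}-\lambda d_{ij})-(c_{kj}-\lambda d_{kj})$. A basis is then a tree directed towards the root, with labels and gains as in Section 2. A degenerate pivot lowers a nonempty set of labels by its gain.

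Let $e(v)\ge0$ be the current label of $v$ minus its label at the end of the stall, and let $E=\max_v e(v)$. Let $\bar c_a$ be the reduced cost of arc $a$ at the end of the stall. The current gain of $a=(v,v')$ is $e(v)-e(v')-\bar c_a$. In particular, $|\bar c_a|\le E$ on the current tree.

For an integer $j$, consider the pivots made while $2^{j-1}<E\le2^j$. Let $m_j$ be the number of arcs with $2^j/(4n)\le|\bar c_a|\le2^j$, and put $r=\min\{m_j,n\}$. Deleting these arcs from the current tree leaves at most $r+1$ components. The values of $e$ therefore lie in at most $r+1$ intervals, of total length less than $2^j/4<E/2$. These values include $0$ and $E$. So $r\ge1$, and some gap between consecutive values exceeds $2^j/(4r)$.

In the final tree, the path to the root from a node with $e(v)=E$ has an arc that crosses this gap downwards. That arc has $\bar c_a=0$, so its gain exceeds $2^j/(4r)$. Since $\sum_v e(v)\le n2^j$, at most $4nr$ pivots are made for this $j$.

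Each arc is counted in $O(\log n)$ of the numbers $m_j$, which gives the second bound. Also, $E$ is a multiple of $1/DX$ and is $O(n^2C_{\max}D_{\max})$. Only $O(L)$ values of $j$ can therefore occur, which gives the first bound. ■

For the non-degenerate pivots we combine a product potential, as in Radzik's analysis of Newton's method [13], with the elimination of variables used by Kitahara and Mizuno [10].

**Lemma 11.** *There are $O(\min\{nL,\ nm\log n\})$ non-degenerate pivots.*

**Proof.** Let $X^0,\dots,X^p$ be the successive matchings, with ratios $\lambda_i$ and weights $d_i=DX^i$. For $i<p$ put

$$G_i=\max_{k>i}d_k,\qquad H_i=\max_{k>i}(\lambda_i-\lambda_k)d_k,\qquad h_i=\max_Y(\lambda_iD-C)Y .$$

Both $G_i$ and $H_i$ are nonincreasing. By Lemma 1,

$$H_i\le h_i\le n(\lambda_i-\lambda_{i+1})d_{i+1}\le nH_i. \tag{2}$$

Let $j=i+4n<p$, and suppose that $H_j>H_i/2$ and $G_j>G_i/2$. By (2), each of the $4n$ steps lowers the ratio by more than $H_i/(2nG_i)$. Then $H_i\ge(\lambda_i-\lambda_j)G_j>H_i$, a contradiction. So $G_iH_i$ is at least halved every $4n$ steps. Since

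$$1\le G_i\le nD_{\max}\qquad\text{and}\qquad \frac1{nD_{\max}}\le H_i\le2n^2C_{\max}D_{\max},$$

we obtain $p=O(nL)$.

For the other bound, let $i\ge1$. Unless the method stops first, there is an index $j=i+O(n\log n)$ with $G_j<G_i/n$ or $H_j<H_i/(n^3+1)$. It suffices to show that some edge makes its last appearance in one of $X^i,\dots,X^j$.

Suppose that $G_j<G_i/n$. By assignment duality, $D$ can be replaced by a nonnegative matrix that gives every perfect matching the same weight. The matching that attains $G_i$ then has an edge of weight at least $G_i/n>G_j$. This edge lies in no $X^k$ with $k>j$.

Suppose instead that $H_j<H_i/(n^3+1)$. From (2) and $H_{i-1}\ge(\lambda_{i-1}-\lambda_i)G_i$ we get $d_i\ge G_i/n$. Also $H_i\le(\lambda_i-\lambda_j)G_i+H_j$. Hence

$$(\lambda_i-\lambda_j)d_i\ge\frac{H_i-H_j}{n}>n^2H_j\ge nh_j .$$

Let $\bar C\ge0$ be an optimal reduced cost matrix for $C-\lambda_jD$, so that $\bar CY=(C-\lambda_jD)Y+h_j$ for every $Y$. Then $\bar CX^i>nh_j$, whereas $\bar CX^k\le h_j$ for $k\ge j$. Some edge of $X^i$ thus has reduced cost above $h_j$, and it lies in no $X^k$ with $k\ge j$. ■

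Multiplying the bounds of Lemmas 10 and 11 gives the following.

**Theorem 12.** *From any strongly feasible basis, the simplex method solves LFAP in $O(\min\{n^3L^2,\ n^2m^2\log^2n\})$ pivots.*

Both pivot bounds of [9] are therefore valid. For data bounded by $n^b$, with a fixed $b>6$, the worst case lies between $\Omega(n^3)$ and $O(n^3\log^2n)$. For unrestricted data and $4n\le m\le n^2$, it lies between $\Omega(nm^2)$ and $O(n^2m^2\log^2n)$. The length of a stall is determined up to a factor $O(\log n)$. The remaining factor of $n$ comes from the number of stalls, and we leave it open.

## References

[1] R.K. Ahuja, J.B. Orlin, The scaling network simplex algorithm, Operations Research 40 (Suppl. 1) (1992) S5–S13.

[2] R.S. Barr, F. Glover, D. Klingman, The alternating basis algorithm for assignment problems, Mathematical Programming 13 (1977) 1–13.

[3] P.J. Carstensen, The complexity of some problems in parametric linear and combinatorial programming, Ph.D. Thesis, University of Michigan, 1983.

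[4] W.H. Cunningham, Theoretical properties of the network simplex method, Mathematics of Operations Research 4 (1979) 196–208.

[5] D. Dadush, Z.K. Koh, B. Natura, L.A. Végh, An accelerated Newton–Dinkelbach method and its application to two variables per inequality systems, arXiv:2004.08634.

[6] J. Fearnley, R. Savani, The complexity of the simplex method, arXiv:1404.0605.

[7] T.D. Hansen, H. Kaplan, U. Zwick, Dantzig's pivoting rule for shortest paths, deterministic MDPs, and minimum cost to time ratio cycles, in: Proceedings of the 25th ACM-SIAM Symposium on Discrete Algorithms, 2014.

[8] M.S. Hung, A polynomial simplex method for the assignment problem, Operations Research 31 (1983) 595–600.

[9] S.N. Kabadi, A.P. Punnen, A strongly polynomial simplex method for the linear fractional assignment problem, Operations Research Letters 36 (2008) 402–407.

[10] T. Kitahara, S. Mizuno, A bound for the number of different basic solutions generated by the simplex method, Mathematical Programming 137 (2013) 579–586.

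[11] K. Kukharenko, L. Sanità, On the number of degenerate simplex pivots, arXiv:2311.15799.

[12] J.B. Orlin, On the simplex algorithm for networks and generalized networks, Mathematical Programming Study 24 (1985) 166–178.

[13] T. Radzik, Parametric flows, weighted means of cuts, and fractional combinatorial optimization, in: P. Pardalos (Ed.), Complexity in Numerical Optimization, World Scientific, 1993, pp. 351–386.
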